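# Saturation of weight decay in shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer ReLU networks trained with weight decay learn functions of smoothness $\alpha$ in dimension $d$ at the minimax rate, up to logarithms, as long as $\alpha<\frac{d+3}{2}$. It has been unknown whether this restriction belongs to the method or only to its analysis. We prove that it belongs to the method. Our starting point is the aliasing mechanism that limits every spectral algorithm on noiseless data. We move this mechanism from the training inputs to the neurons, and show that observation noise forces holes in the set of neurons at any width. We then (i) prove that on the sphere the error is at least of order $N^{-\frac{d+3}{2d+3}}$ for every nonzero smooth even target and every amount of weight decay, and extend this bound from global minimizers to stationary points; (ii) prove the same bound for a family of $C^\infty$ targets on the ball, with biases; (iii) show that on the sphere the excess error lies at high frequencies, so that a spectral cut-off of the trained network restores the minimax rate.

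## 1 Introduction

A basic question about neural networks is what they gain or lose by training their hidden layers. It is best understood for wide two-layer networks with weight decay, where training is equivalent to a convex problem over measures (Neyshabur et al., 2015; Bach, 2017).

Given $N$ noisy observations $y_i=f^*(x_i)+\xi_i$, such a network $\hat f(x)=\sum_{j\le m}a_j(w_j\cdot x)_+$ minimizes

$$\frac1{2N}\sum_{i=1}^N\big(y_i-\hat f(x_i)\big)^2+\frac\lambda2\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).\tag{1}$$

Let $f^*$ have Hölder smoothness $\alpha\ne\frac{d+3}2$ on the $d$-dimensional ball. Following work of Parhi & Nowak (2023), Yang & Zhou (2024) proved that a tuned $\lambda$ and a clipped output give

$$\|\hat f-f^*\|^2=O\big(N^{-\frac{2\bar\alpha}{2\bar\alpha+d}}\log N\big),\qquad\bar\alpha=\min\big(\alpha,\tfrac{d+3}2\big).\tag{2}$$

The minimax rate is $N^{-2\alpha/(2\alpha+d)}$ (Stone, 1982), so (2) leaves a polynomial gap for $\alpha>\frac{d+3}2$. The known lower bounds for networks of bounded norm do not close it, because they apply to all estimators and therefore rely on rough targets. We ask whether any choice of $\lambda$ lets the network use additional smoothness.

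A failure to do so is called *saturation*. Kernel ridge regression saturates (Li et al., 2023), while early-stopped gradient descent does not (Blanchard & Mücke, 2018). Velikanov, Panov & Yarotsky (2024) identified a second kind of saturation, which no spectral algorithm removes. In their noiseless Circle model the predictor is built from kernel translates on a lattice, so fitting a low frequency necessarily excites its high-frequency aliases.

For networks, related effects have been studied without noise. Petrini et al. (2022) argued heuristically that the sparsity of trained neurons hurts interpolation of smooth targets. Mao & Xu (2025) and Liu et al. (2026) bound the approximation error from below in terms of the separation of the neurons. Ardeshir et al. (2023) showed that minimum-norm networks are suboptimal for high-dimensional parities. With noise, the closest analogue we know is univariate convex regression, whose rate does not improve with smoothness (Groeneboom et al., 2001). None of these results decides whether (2) is sharp.

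*Our contribution.* We show that the exponent in (2) is sharp. Table 1 and the three blocks below summarize the results.

**Aliasing of neurons.** In Section 3, the neurons take the place of the lattice and the activation takes the place of the kernel. The difficulty is that the neurons are learned and their number is unlimited. We prove that an accurate stationary point of (1) must nevertheless leave many holes of radius $\asymp N^{-1/(2d+3)}$ free of neurons.

**The models.** We treat bias-free networks on the sphere, the usual setting for comparisons with kernels. We also treat networks with biases on the ball, the setting of (2).

**Results for smooth targets.** Section 4 contains the following conclusions.

- On the sphere, every nonzero smooth even target, including a constant, is learned with error $\gtrsim N^{-(d+3)/(2d+3)}$. Training the hidden layer is therefore polynomially worse than freezing it.
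- On the ball, the same bound holds for a family of $C^\infty$ targets. Wide networks with weight decay are thus minimax suboptimal for every $\alpha>\frac{d+3}2$, however $\lambda$ is chosen.
- On the sphere, low frequencies are learned as well as by a kernel method, and discarding the others removes the saturation.

| | Frozen layer, early stopping | Frozen layer, weight decay | **Trained layer, weight decay** | **The same, then cut-off** |
|---|---|---|---|---|
| Saturation at $\alpha=$ | none | $d+3$ | $\frac{d+3}2$ | none |
| Exponent for $C^\infty$ targets | any value $<1$ | $\frac{2d+6}{3d+6}$ | $\frac{d+3}{2d+3}$ | any value $<1$ |

*Table 1: Decay exponents of the error for wide ReLU networks on the sphere, with noisy observations and an even target. The first two columns are known kernel results (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018; Li et al., 2023). The last two are Theorems 1 and 3.*

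## 2 Setting

**Generalization error.** Fix $d\ge2$ and $\sigma>0$. The inputs $x_i\in\mathbb R^{d+1}$ are i.i.d. with law $P$, and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs. We write $\langle f,g\rangle=\int fg\,dP$ and $\langle f,g\rangle_N=\frac1N\sum_if(x_i)g(x_i)$, with norms $\|\cdot\|$ and $\|\cdot\|_N$. The second notation also applies to vectors in $\mathbb R^N$. The generalization error is $\|e\|^2$, where $e=\hat f-f^*$. Throughout,

$$s=\frac{d+3}2,\qquad h=N^{-\frac1{2d+3}},\qquad\text{so that}\qquad h^{2s}=N^{-\frac{d+3}{2d+3}}=\frac{h^{-d}}N=\frac{h^{3/2}}{\sqrt N}.\tag{3}$$

Constants $c,C$ may depend on $d,\sigma,P$ and the target, but not on $N$, $\lambda$ or the width. We write "w.h.p." for "with probability tending to one".

**Networks as measures.** Let $S\subset\mathbb R^{d+1}$ be the unit sphere and $\tau$ its uniform probability measure. We denote open balls in $S$ by $B(u,\rho)$ and put $\operatorname{dist}(u,u')=\min(|u-u'|,|u+u'|)$. A signed measure $\mu$ on $S$ with finite total variation $\|\mu\|_1$ defines

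$$f_\mu(x)=\int(w\cdot x)_+\,\mu(dw).$$

The network in (1) is $f_{\hat\mu}$ with $\hat\mu=\sum_{w_j\ne0}a_j|w_j|\,\delta_{w_j/|w_j|}$. The target is a fixed infinitely wide network $f^*=f_\gamma$.

**Spectrum of the activation.** The map $q\mapsto f_{q\tau}$ multiplies spherical harmonics of degree $\ell$ by a number $t_\ell$. One has $|t_\ell|\asymp(1+\ell)^{-s}$ if $\ell$ is even or $\ell=1$, and $t_\ell=0$ otherwise (Bach, 2017, Appendix D.2). Hence every $\psi$ in the Sobolev space $H^s(S)$ that is even up to a linear term satisfies

$$\psi=f_{q\tau}\ \text{ on }S,\qquad\|q\tau\|_1\le\|q\|_{L^2(\tau)}\le C\|\psi\|_{H^s}.\tag{4}$$

**Data models.**

*Sphere model.* $P$ has a density on $S$ bounded between two positive constants. The even part $\gamma^{\rm e}$ of $\gamma$ is not singular with respect to $\tau$. By (4), this includes every nonzero even target in $H^s(S)$.

*Ball model.* Here $x=(x',1)$, where $x'$ has a density on the unit ball of $\mathbb R^d$ bounded between two positive constants. The last coordinate of $w=(w',b)$ is then a bias. We assume that $\gamma\ge0$, that $\gamma$ is not singular, and that it is supported on $W=\{w\in S:|b|\le b_0|w'|\}$ for some $0<b_0<1$. If $\gamma$ has a $C^\infty$ density, then $f^*$ is $C^\infty$.

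In both models $1\le|x|\le2$, and $x/|x|$ has a density bounded above and below on a set $\Omega$, which is either $S$ or a cap. So, for every positively 1-homogeneous $g$ and every $w\in S$,

$$\|g\|^2\asymp\int_\Omega g^2\,d\tau,\qquad P(|w\cdot x|\le t)\le Ct.\tag{5}$$

## 3 The residual field and aliasing

We call a network *stationary* if the derivatives of (1) vanish with respect to each $a_j$ and each dilation of a vector $w_j$. The objective is smooth in these directions, and every Clarke stationary point has this property. A *global minimizer* minimizes (1) over all widths. By Carathéodory's theorem, a minimizer at any fixed width $m>N$ is global.

Both notions are described by the *residual field*

$$G(w)=\big\langle\xi-e,\,(w\cdot x)_+\big\rangle_N.\tag{6}$$

The next statement is standard.

**Proposition 1.** *Let $\lambda>0$. At a stationary point, $|G|=\lambda$ on the support of $\hat\mu$, and*

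$$\|e\|_N^2+\lambda\|\hat\mu\|_1=\int G\,d\gamma+\langle\xi,e\rangle_N.\tag{7}$$

*At a global minimizer, moreover, $|G|\le\lambda$ on $S$.*

*Proof.* The two derivatives give $G(w_j)=\lambda a_j$ and $a_jG(w_j)=\lambda|w_j|^2$. Hence $|a_j|=|w_j|$, and $G(w_j/|w_j|)=\lambda\operatorname{sign}a_j$ if $w_j\neq0$. It follows that $\int G\,d\hat\mu=\lambda\|\hat\mu\|_1$. Now (7) is the identity $\int G\,d(\hat\mu-\gamma)=\langle\xi-e,e\rangle_N$. If $|G(u)|>\lambda$, adding a small neuron in the direction $u$ decreases (1). ∎

**Aliasing without a lattice.** In the Circle model of Velikanov et al. (2024), the weights of $K$ equispaced translates have the same Fourier coefficient at frequencies $l$ and $l+K$. For a kernel with eigenvalues $l^{-\nu}$, fitting any fixed nonzero target therefore costs at least $K^{-2\nu}$, whatever the weights. The multipliers $t_\ell$ correspond to $\nu=s/d$, so neurons on a mesh of size $h$ should cost $h^{2s}$. It turns out that only the gaps of the mesh matter.

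Let $\bar\gamma=\gamma^{\rm e}$ in the Sphere model and $\bar\gamma=\gamma$ in the Ball model. Let $p$ be the density of the absolutely continuous part of $\bar\gamma$. By the theorems of Lebesgue and Egorov, there is a set $U$ with $\tau(U)>0$ such that

$$\inf_U|p|>0,\qquad\sup_{u\in U}\ \big|\bar\gamma-p(u)\tau\big|\big(B(u,\rho)\big)=o(\rho^d)\quad\text{as }\rho\to0.\tag{8}$$

In the Ball model we take $U\subset W$. For $0<\theta\le1$, a *$\theta$-system of holes* is a family of at least $\theta h^{-d}$ balls $B_k=B(v_k,\theta h)\subset B(u_k,2h)$, where $u_k\in U$ and $\operatorname{dist}(u_k,u_{k'})\ge10h$ for $k\ne k'$.

**Proposition 2** (proof in Appendix A). *In the Sphere model, for every $\theta$ there is $c_\theta>0$ such that the following holds for large $N$. If $\mu$ vanishes on all the balls $\pm B_k$ of a $\theta$-system of holes, then $\|f_\mu-f^*\|\ge c_\theta h^s$.*

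**Noise creates holes.** Counting neurons does not produce holes of this size. Even $N$ neurons can fill the sphere at the much finer scale $N^{-1/d}$. Instead we use that, by Proposition 1, all neurons lie on two level sets of $G$. The following is our main technical result.

**Proposition 3** (proof in Appendix B). *In both models, for every $\epsilon>0$ there is $\theta>0$ such that, for large $N$, the following holds with probability at least $1-\epsilon$. For every vector $e\in\mathbb R^N$ with $\|e\|_N\le\theta h^s$ and every $\lambda\ge0$, there is a $\theta$-system of holes such that the field (6) satisfies*

$$\big||G(w)|-\lambda\big|\ge\theta h^{2s}\qquad\text{for all }w\in\textstyle\bigcup_k(B_k\cup-B_k).\tag{9}$$

The statement is uniform in $e$ and $\lambda$, so both may depend on the noise in any way.

## 4 Results for smooth targets

### 4.1 Saturation on the sphere

Put $\lambda_N=N^{-\frac{d+2}{2d}}\log^7N$. This is polynomially smaller than the tuning $\lambda\approx h^{2s}$ that attains (2).

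**Theorem 1.** *In the Sphere model, for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $N$ and with probability at least $1-\epsilon$,*

$$\|\hat f-f^*\|^2\ge c_\epsilon N^{-\frac{d+3}{2d+3}}\tag{10}$$

*holds simultaneously for*

1. *every global minimizer, with every $\lambda>0$;*
2. *every stationary point of any width, with every $\lambda\ge\lambda_N$.*

*At all other stationary points with $\lambda>0$, the same bound holds for $\|e\|^2+\|e\|_N^2$.*

The proof is in Appendix D. The target is fixed, and the bound loses no logarithm. The second case shows that changing the width or converging to a different local minimum does not help. Some restriction on $\lambda$ is natural there, since at $\lambda=0$ every interpolating network is stationary.

### 4.2 Saturation on the ball

Proposition 2 has no counterpart on the ball. There, $m$ freely placed neurons approximate a very smooth function with squared error $O(m^{-4})$ (Siegel & Xu, 2022). For global minimizers, however, the margin in (9) is enough.

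**Theorem 2.** *In the Ball model, for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $N$ and with probability at least $1-\epsilon$, the bound (10) holds for every global minimizer with every $\lambda>0$.*

The proof is in Appendix E. A smooth $\gamma$, suitably rescaled, gives a target in the unit ball of any Hölder class. Hence, for $\alpha>\frac{d+3}2$ and any data-dependent choice of $\lambda$, the worst-case expected error over that class is at least $cN^{-(d+3)/(2d+3)}$. This answers the question in the introduction.

Both theorems also cover wide norm-constrained least squares. A solution of that problem which does not interpolate the data is a global minimizer of (1), after rescaling its neurons, for $\lambda=\max_S|G|>0$.

### 4.3 Spectral localization and removal of saturation

Velikanov et al. (2024) describe an estimator by the part of the spectrum on which its error accumulates. We now ask the same about the trained network. Let $V_L$ be the span of the harmonics of degree at most $L$ with $t_\ell\neq0$. Let $D_L\asymp L^d$ be its dimension and $\Pi_L$ the orthogonal projection onto it.

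**Theorem 3.** *Let $\hat f$ be a global minimizer with $\lambda=h^{2s}\log^2N$.*

1. *In both models, $\|e\|^2\le CN^{-\frac{d+3}{2d+3}}\log^2N$ w.h.p.*
2. *In the Sphere model with $P=\tau$, suppose that $L\to\infty$ and $L\le h^{-1}N^{-a}$ for some $a>0$. Then*

$$\|\Pi_L\hat f-f^*\|^2=\frac{\sigma^2D_L}N\big(1+o_P(1)\big)+\|f^*-\Pi_Lf^*\|^2.\tag{11}$$

The proof is in Appendix F. The first part is essentially the known bound (2). We include it to show that (10) is sharp up to logarithms in our exact setting.

The right side of (11) is, up to normalization, the loss that the naive model of Velikanov et al. (2024) assigns to a spectral cut-off. If $f^*\in H^\alpha$ with $\alpha>s$, the choice $L=N^{1/(2\alpha+d)}$ gives the minimax rate $N^{-2\alpha/(2\alpha+d)}$. Comparing (10) with (11) also locates the error of the unfiltered network. For every $a>0$, almost all of it lies at degrees above $N^{\frac1{2d+3}-a}$, where a $C^\infty$ target has almost no energy.

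## 5 Discussion

We have shown that $\frac{d+3}2$ is the exact smoothness at which wide ReLU networks with weight decay stop improving. The mechanism differs from the saturation of ridge regression, which shrinks the leading components of the target too much. The network learns these components well. Its excess error arises because noise distorts the placement of the neurons, and the resulting gaps are aliased into high frequencies.

Several cases are not covered. On the ball we treat a family of targets, which settles the minimax question but does not classify all smooth targets. For non-global stationary points with $\lambda<\lambda_N$, we bound only the sum of the population and in-sample errors. We also assume Gaussian noise and do not clip the output. It would be interesting to know whether early stopping or additional layers change the threshold.

## References

- N. Ardeshir, D. Hsu, C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.
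- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- M. Burger, S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 2004.
- A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.
- P. Groeneboom, G. Jongbloed, J. Wellner. Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, 2001.
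- S. Helgason. *The Radon Transform*, 2nd ed. Birkhäuser, 1999.
- Y. Li, H. Zhang, Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023.
- Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.
- T. Mao, J. Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory*, 2023.
- L. Petrini, F. Cagnetta, E. Vanden-Eijnden, M. Wyart. Learning sparse features can lead to overfitting in neural networks. *NeurIPS*, 2022.
- J. Siegel, J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.*, 2022.
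- J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
- N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- A. van der Vaart, M. van der Laan. Smooth estimation of a monotone density. *Statistics*, 2003.
- M. Velikanov, M. Panov, D. Yarotsky. Generalization error of spectral algorithms. *ICLR*, 2024.
- Y. Yang, D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. *JMLR*, 2024.

## Appendix A. The aliasing bound

We test the error against bumps placed in the holes. This device goes back to Bakhvalov (1959), and the resulting exponent is that of Bourgain et al. (1989) for zonotopes.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $\rho\le1$ define the even bump $\psi_{v,\rho}(w)=\chi(|w-v|/\rho)+\chi(|w+v|/\rho)$. For $n$ bumps with disjoint supports and $|b_k|\le1$,

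$$\Big\|\sum_kb_k\psi_{v_k,\rho}\Big\|_{H^s}^2\le Cn\rho^{d-2s}=Cn\rho^{-3}.\tag{12}$$

At integer Sobolev orders the first bound follows by differentiation. At half-integer orders it follows from $\|\psi\|_{H^s}^2\le\|\psi\|_{H^{s-1/2}}\|\psi\|_{H^{s+1/2}}$.

**Proof of Proposition 2.** Let $\psi=\sum_k\operatorname{sign}(p(u_k))\,\psi_{v_k,\theta h}$, so that $\int\psi\,d\mu=0$. By (8), each hole contributes at least $c(\theta h)^d-o(h^d)$ to $\int\psi\,d\gamma^{\rm e}=\int\psi\,d\gamma$. There are between $\theta h^{-d}$ and $Ch^{-d}$ holes. Write $\psi=f_{q\tau}$ as in (4). Fubini's theorem, (5) and (12) give

$$c\theta^{d+1}\le\int\psi\,d(\gamma-\mu)=\int q\,(f^*-f_\mu)\,d\tau\le C\theta^{-3/2}h^{-s}\|f_\mu-f^*\|.\qquad∎$$

## Appendix B. Holes in the level sets

**Intuitive derivation.** Divide the sphere into $h^{-d}$ cells of size $h$. In a typical cell, the noise part of $G$ deviates from every low-degree polynomial by about $h^{3/2}/\sqrt N$. Cancelling this deviation in one cell costs $\|e\|_N^2\approx1/N$, and different cells are nearly orthogonal. If $\|e\|_N^2\ll h^{-d}/N$, most cells therefore stay rough, and a level set of $G$ cannot be dense in them. We now prove Proposition 3 along these lines.

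### B.1 Cells and stencils

Choose a maximal family $u_1,\dots,u_K\in U$ with $\operatorname{dist}(u_k,u_{k'})\ge10h$. Then $K\asymp h^{-d}$. Identify $u_k^\perp$ isometrically with $\mathbb R^d$, and for $|z|\le1$ put

$$w_k(z)=2hz+(1-h^2|z|^2)u_k,\qquad|w_k(z)|=1+h^2|z|^2.$$

The map $\bar w_k=w_k/|w_k|$ is a rescaled inverse stereographic projection. It multiplies distances by a factor between $h$ and $2h$.

Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $d+3$. Fix $4D+1$ points $\zeta_j$ with $|\zeta_j|<\frac12$, any $D$ of which determine such a polynomial uniquely. Generic points have this property.

A *stencil* is a tuple $\mathbf z=(z_j)_{j\in I}$ with $|I|=D+1$ and $|z_j-\zeta_j|\le\beta^2$. Here $\beta$ is small and will be chosen in Section B.3. The constants $c,C$ below do not depend on it. For each stencil there are unique coefficients $c_j(\mathbf z)$ such that $c_{\min I}=1$ and $\sum_jc_j\delta_{z_j}$ annihilates all these polynomials. The coefficients are bounded and, for fixed $I$, Lipschitz in $\mathbf z$. Define

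$$g_{k,\mathbf z}(x)=\sum_{j\in I}c_j(\mathbf z)\big(w_k(z_j)\cdot x\big)_+,\qquad\text{so that}\qquad\sum_{j\in I}c_jG(w_k(z_j))=\langle\xi-e,g_{k,\mathbf z}\rangle_N.$$

We write $\boldsymbol\zeta=(\zeta_j)_{j\in I}$ for the central stencil with the same $I$.

### B.2 Size and near-orthogonality

**Upper bounds.** The function $z\mapsto w_k(z)\cdot x$ is a quadratic polynomial. So $g_{k,\mathbf z}(x)=0$ whenever all the $w_k(z_j)\cdot x$ have the same sign, and in particular outside the slab $\Sigma_k=\{|u_k\cdot x|\le Ch\}$. Inside the slab, $|w_k(z)\cdot x|\le Ch$. Hence, for stencils with the same $I$,

$$|g_{k,\mathbf z}|\le Ch\mathbf 1_{\Sigma_k},\qquad|g_{k,\mathbf z}-g_{k,\mathbf z'}|\le Ch|\mathbf z-\mathbf z'|\mathbf 1_{\Sigma_k},\qquad P(\Sigma_k)+\tau(\Sigma_k)\le Ch.\tag{13}$$

**Lower bound.** We claim that

$$\|g_{k,\boldsymbol\zeta}\|^2\ge ch^3.\tag{14}$$

Parametrize points of $S$ near $u_k^\perp$ by $x=\sqrt{1-4h^2t^2}\,\omega+2ht\,u_k$, with $\omega\in S\cap u_k^\perp$ and $|t|\le1$. Then $d\tau\asymp h\,dt\,d\omega$, and

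$$g_{k,\boldsymbol\zeta}(x)=2h\,\Gamma(\omega,t)+O(h^3),\qquad\Gamma(\omega,t)=\sum_{j\in I}c_j(\zeta_j\cdot\omega+t)_+.$$

For almost every $\omega$, the kinks $-\zeta_j\cdot\omega$ are distinct, so $\int_{-1}^1\Gamma^2dt>0$. This function of $\omega$ does not depend on $k$ or $N$.

Consider the set of $\omega$ for which all these points $x$ lie in $\Omega$. In the Sphere model it is everything. In the Ball model, $u_k\in W$, so $u_k^\perp$ contains a point $(x',1)$ with $|x'|\le b_0<1$, and the set has measure at least $c$. An almost everywhere positive function has its integral bounded below uniformly over sets of measure at least $c$. Together with (5), this proves (14).

**Near-orthogonality.** Choose any one stencil in each cell, and call the resulting functions $g_k$. If $\vartheta$ is the angle between $w$ and $w'$, then (Cho & Saul, 2009)

$$\int(w\cdot x)_+(w'\cdot x)_+\,d\tau(x)=c_d|w||w'|\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big).$$

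We have $\sin\vartheta-\vartheta\cos\vartheta=\Delta^3A(\Delta^2)$, where $\Delta=2\sin(\vartheta/2)$ and $A$ is analytic on $[0,4)$. For unit vectors, the last bracket therefore equals both

$$\pi\,w\cdot w'+|w-w'|^3A(|w-w'|^2)\qquad\text{and}\qquad|w+w'|^3A(|w+w'|^2).$$

Its derivatives in $w$ of order $n\ge3$ are thus $O(\operatorname{dist}(w,w')^{3-n})$. Substitute $w=w_k(z)$ and expand in $z$ up to degree $d+3$. The stencil annihilates the Taylor polynomial, which leaves

$$\Big|\int g_kg_{k'}\,d\tau\Big|\le Ch^3\Big(\frac h{\operatorname{dist}(u_k,u_{k'})}\Big)^{d+1},\qquad k\ne k'.$$

By separation, these terms sum over $k'$ to at most $Ch^3$. The diagonal term is at most $Ch^3$ by (13). So the Gram matrix of the $g_k$ has operator norm at most $Ch^3$ in $L^2(\tau)$, and by (5) also in $L^2(P)$.

**Passing to the sample.** Apply Hoeffding's inequality on an $N^{-1}$-net of pairs of stencils, and use (13). W.h.p., all empirical scalar products of the functions $g_{k,\mathbf z}$ are within $Ch^2\sqrt{\log N/N}$ of their population values. By (3),

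$$Kh^2\sqrt{\log N/N}\le Ch^{7/2}\sqrt{\log N}=o(h^3).$$

Hence (14) and the Gram bound hold for $\|\cdot\|_N$, uniformly over all choices of stencils. Likewise, w.h.p. every $\Sigma_k$ contains at most $ChN$ inputs. The Gram bound gives, for every $e\in\mathbb R^N$,

$$\sum_{k=1}^K\sup_{\mathbf z}\,\langle e,g_{k,\mathbf z}\rangle_N^2\le Ch^3\|e\|_N^2.\tag{15}$$

### B.3 Proof of Proposition 3

Condition on inputs with the above properties.

**The noise is large in most cells.** The Gaussian variable $\langle\xi,g_{k,\boldsymbol\zeta}\rangle_N$ has standard deviation at least $ch^{3/2}/\sqrt N=ch^{2s}$. Its modulus is therefore below $3\beta h^{2s}$ with probability at most $C\beta$. By (13), the increments in $\mathbf z$ have standard deviation at most $Ch^{2s}|\mathbf z-\mathbf z'|$. Dudley's inequality gives

$$\mathbb E\sup_{\mathbf z}|\langle\xi,g_{k,\mathbf z}-g_{k,\boldsymbol\zeta}\rangle_N|\le C\beta^2h^{2s}.$$

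There are finitely many sets $I$. So each cell satisfies $\inf_{\mathbf z}|\langle\xi,g_{k,\mathbf z}\rangle_N|\ge2\beta h^{2s}$ with probability at least $1-C\beta$. By Markov's inequality, we can fix $\beta$ so that at least $3K/4$ cells do so with probability at least $1-\epsilon/2$. This event does not involve $e$ or $\lambda$.

**The error is small in most cells.** If $\|e\|_N\le\theta h^s$, the right side of (15) is at most $C\theta^2Kh^{4s}$. For $\theta\le c\beta$, at most $K/4$ cells then have $\sup_{\mathbf z}|\langle e,g_{k,\mathbf z}\rangle_N|>\beta h^{2s}$. Consequently, at least $K/2$ cells satisfy

$$\Big|\sum_{j\in I}c_j(\mathbf z)\,G(w_k(z_j))\Big|\ge\beta h^{2s}\qquad\text{for every stencil }\mathbf z.\tag{16}$$

**Each such cell has a hole.** The field $G$ is positively homogeneous, and $G(w)-G(-w)=v\cdot w$ for a vector $v$. Suppose that (9) fails at $\bar w_k(z)$ or at $-\bar w_k(z)$. Then $G(w_k(z))$ is within $2\theta h^{2s}$ of one of the four quadratic polynomials

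$$\pm\lambda(1+h^2|z|^2),\qquad\pm\lambda(1+h^2|z|^2)+v\cdot w_k(z).$$

Suppose this happens at a point of each of the $4D+1$ balls $\{|z-\zeta_j|\le\beta^2\}$. Then $D+1$ of these points share a polynomial. They form a stencil that annihilates it, so the sum in (16) is at most $C\theta h^{2s}$. For $\theta\le c\beta$ this is a contradiction.

Hence, for some $j$, (9) holds on the image of the $j$-th ball and on its antipode. This image contains $B(\bar w_k(\zeta_j),\beta^2h)$ and lies in $B(u_k,2h)$. Decreasing $\theta$ so that $\theta\le\beta^2$ and $\theta h^{-d}\le K/2$ completes the proof. ∎

## Appendix C. Empirical and population errors

Proposition 3 involves $\|e\|_N$, while the theorems concern $\|e\|$. This appendix connects the two, in both models. Put

$$t_N=N^{-\frac{d+2}{2d}}\log^6N=\frac{\lambda_N}{\log N},\qquad\mathcal F(t)=\{f_\nu:\|\nu\|_1\le1,\ \|f_\nu\|\le t\}.$$

Note that $t_N$ is polynomially smaller than $h^{2s}$.

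### C.1 Two uniform bounds

For $L\ge1$, partition the support of $P$ into the Voronoi cells of a maximal $L^{-1}$-separated set. There are $O(L^d)$ cells. Each has diameter $O(1/L)$ and contains a ball of radius $c/L$.

Let $Q_L$ be the orthogonal projection in $L^2(P)$ onto functions that are linear in $x$ on each cell. Its range has an orthonormal basis $\varphi_a$, with $d+1$ functions per cell and $|\varphi_a|\le CL^{d/2}$. In particular, $Q_L$ is bounded in the supremum norm on each cell. A neuron is linear on cells away from its kink and is $O(1/L)$ on the others. Therefore $R_w=(I-Q_L)(w\cdot x)_+$ satisfies

$$f_\nu=Q_Lf_\nu+\int R_w\,\nu(dw),\qquad|R_w|\le\frac CL\mathbf 1_{\{|w\cdot x|\le C/L\}},\qquad|R_w-R_{w'}|\le C|w-w'|.\tag{17}$$

**Lemma 1.** *W.h.p., for all $1\le L\le N$ and all $\nu$,*

$$|\langle\xi,f_\nu\rangle_N|\le\frac{C\log N}{\sqrt N}\big(L^{d/2}\|f_\nu\|+L^{-3/2}\|\nu\|_1\big).\tag{18}$$

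*Proof.* It suffices to treat dyadic $L$. The sum $\sum_a\langle\xi,\varphi_a\rangle_N^2$ has mean $O(L^d/N)$. By Markov's inequality, w.h.p. it is at most $L^d\log^2N/N$ for all these $L$. This handles $Q_Lf_\nu$.

Next let $w$ range over an $N^{-3}$-net of $S$. By Bernstein's inequality, w.h.p. every slab in (17) contains at most $C(N/L)\log N$ inputs, so $\|R_w\|_N^2\le CL^{-3}\log N$. A Gaussian union bound gives $|\langle\xi,R_w\rangle_N|\le CL^{-3/2}N^{-1/2}\log N$. The Lipschitz bound in (17) extends this to all $w$. ∎

We next use a slightly weakened form of Srebro et al. (2010, Lemma 2.2). Let $\varepsilon_i$ be independent random signs and let $\mathcal F$ be a class of functions bounded by $2$. Suppose that $\mathbb E_\varepsilon\sup_{\mathcal F}|\langle\varepsilon,g\rangle_N|\le\mathcal R$ for every choice of $N$ inputs, where $\mathcal R\ge N^{-2}$. Then, for every choice of inputs,

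$$\mathbb E_\varepsilon\sup_{\mathcal F}|\langle\varepsilon,g^2\rangle_N|\le C\mathcal R\log^2N\,\sup_{\mathcal F}\|g\|_N.$$

**Lemma 2.** *For $t_N\le t\le1$,*

$$\mathbb E\sup_{g\in\mathcal F(t)}\big|\|g\|_N^2-\|g\|^2\big|\le Ct^{1+\frac2{d+2}}N^{-1/2}\log^{5/2}N.\tag{19}$$

*Moreover, w.h.p., for all $\nu$,*

$$\|f_\nu\|_N\le2\|f_\nu\|+t_N\|\nu\|_1,\qquad\|f_\nu\|\le2\|f_\nu\|_N+t_N\|\nu\|_1.\tag{20}$$

*Proof.* Use (17) with $L=t^{-2/(d+2)}$. For any inputs, the first part has Rademacher average at most $CtL^{d/2}/\sqrt N$, by the Cauchy–Schwarz inequality. The second has Rademacher average at most $CL^{-1}\sqrt{\log N/N}$, by a net in $w$. So we may take $\mathcal R=Ct^{2/(d+2)}\sqrt{\log N/N}$.

Let $V$ be the left side of (19). Symmetrization gives $V\le H\sqrt{t^2+V}$ with $H=C\mathcal R\log^2N$, and hence $V\le Ht+H^2$. Since $t\ge t_N$ and $d\ge2$, we have $H\le Ct/\sqrt{\log N}$. This proves (19).

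At $t=t_N$ it follows that the supremum is at most $t_N^2/2$ w.h.p. Applying this to $f_\nu/\max(\|\nu\|_1,\|f_\nu\|/t_N)$ gives (20). ∎

### C.2 Moderate and large weight decay

**Lemma 3.** *W.h.p., every stationary point with $\lambda\ge\lambda_N$ and $\|e\|\le h^s$ satisfies $\|e\|_N\le2\|e\|+Ch^s/\log N$.*

*Proof.* W.h.p., $\|\xi\|_N\le C$ and $\langle\xi,f^*\rangle_N\le h^s$. Since $\int G\,d\gamma=\langle\xi-e,f^*\rangle_N$, identity (7) and then (20) give

$$t_N\log N\,\|\hat\mu\|_1\le h^s+C\|e\|_N\le Ch^s+Ct_N\|\hat\mu\|_1.$$

Thus $t_N\|\hat\mu\|_1\le Ch^s/\log N$. Now apply (20) again. ∎

### C.3 Small weight decay

In this section $\lessapprox$ and $\gtrapprox$ hide fixed powers of $\log N$. Functions on $S$ are extended to $\mathbb R^{d+1}$ by 1-homogeneity.

**Lemma 4.** *W.h.p., every global minimizer with $0<\lambda<\lambda_N$ has $\|e\|^2\gtrapprox N^{-1/3}$.*

*Proof.* Put $L_\lambda=(\lambda\sqrt N)^{-2/3}$ and $X=L_\lambda^d/N$. The assumption on $\lambda$ gives $X\gtrapprox N^{-1/3}$.

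*Step 1: the network fits noise.* Let $L$ be dyadic with $\sqrt N\le L^d\le N/\log^2N$. Place $\asymp L^d$ disjoint bumps $\psi_k$ of radius $1/L$, centred well inside $\Omega$. W.h.p., all of them have $\|\psi_k\|_N^2\ge cL^{-d}$. Given the inputs, the variables $\langle\xi,\psi_k\rangle_N$ are independent Gaussians. So w.h.p., for all such $L$, the function $g=\sum_k\operatorname{sign}(\langle\xi,\psi_k\rangle_N)\psi_k$ satisfies $\langle\xi,g\rangle_N\ge c\sqrt{L^d/N}$.

By (4), (12) and $|G|\le\lambda$, we also have $\langle\xi-e,g\rangle_N\le C\lambda L^s$. Since $|g|\le2$,

$$2\|e\|_N\ge\langle e,g\rangle_N\ge\sqrt{L^d/N}\,\big(c-C(L/L_\lambda)^{3/2}\big).$$

Take the largest admissible $L$ below a small multiple of $L_\lambda$. This yields $\|e\|_N^2\gtrapprox\min(X,1)$.

*Step 2: a bound on the norm.* If $f_{\mu_0}$ interpolates the data, then

$$\lambda\|\hat\mu\|_1=\langle y-\hat f,\hat f\rangle_N\le\langle y-\hat f,y\rangle_N=\int G\,d\mu_0\le\lambda\|\mu_0\|_1.$$

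To construct $\mu_0$, let $\bar x_i=x_i/|x_i|$ and $\rho_i=\min\big(N^{-1/d},\frac12\min_{j\ne i}\operatorname{dist}(\bar x_i,\bar x_j)\big)$. The function $F=\sum_i\xi_i|x_i|^{-1}\psi_{\bar x_i,\rho_i}$ satisfies $F(x_i)=\xi_i$. By (12), $\mathbb E_\xi\|F\|_{H^s}^2\le C\sum_i\rho_i^{-3}$.

For $\rho\le N^{-1/d}$ we have $\mathbb P(\rho_i\le\rho)\le CN\rho^d\le CN^{2/d}\rho^2$. Hence w.h.p. all $\rho_i$ exceed $\rho_0=N^{-2/d}/\log N$, and

$$\mathbb E[\rho_i^{-3};\rho_i\ge\rho_0]\le\rho_0^{-1}\,\mathbb E[\rho_i^{-2};\rho_i\ge\rho_0]\lessapprox N^{4/d}.$$

Represent $F$ by (4) and add $\gamma$. By Markov's inequality, w.h.p. $\|\hat\mu\|_1\lessapprox N^{1/2+2/d}$.

*Step 3: conclusion.* By Proposition 1,

$$\|e\|_N^2+\lambda\|\hat\mu\|_1\le\lambda\|\gamma\|_1+\langle\xi,e\rangle_N.\tag{21}$$

Terms of order $\lambda\le N^{-1/2}$ are negligible compared with $\|e\|_N^2$, by Step 1.

If $X\le N^{1/3}$, use (18) with $L=L_\lambda\log N$. Its second term is at most $\lambda(\|\hat\mu\|_1+\|\gamma\|_1)$. So (21) gives $\min(X,1)\lessapprox\sqrt X\,\|e\|$, and hence $\|e\|\gtrapprox N^{-1/6}$.

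If $X>N^{1/3}$, then $\|e\|_N^2\gtrapprox1$. Use (18) with $L=N^{4/(3d)}\log^bN$. By Step 2, its second term is negligible when the constant $b$ is large. So (21) gives $1\lessapprox N^{1/6}\|e\|$. ∎

## Appendix D. Sphere model

**Proof of Theorem 1.** Take $\theta$ from Proposition 3 with $\epsilon/2$ in place of $\epsilon$. Work on its event, intersected with those of Lemmas 3 and 4.

Consider a stationary point with $\|e\|_N\le\theta h^s$. By (9) and Proposition 1, $\hat\mu$ vanishes on a $\theta$-system of holes and on their antipodes. Proposition 2 then gives $\|e\|\ge c_\theta h^s$. This proves the bound on $\|e\|^2+\|e\|_N^2$.

If $\lambda\ge\lambda_N$ and $\|e\|\le\theta h^s/3$, Lemma 3 gives $\|e\|_N\le\theta h^s$. So every stationary point with $\lambda\ge\lambda_N$ has $\|e\|\ge\min(\theta/3,c_\theta)h^s$.

Global minimizers with $\lambda<\lambda_N$ are covered by Lemma 4, because $h^{2s}\le N^{-1/2}$. ∎

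## Appendix E. Ball model

We need two more facts. The first is a dual certificate, as in Burger & Osher (2004). The second says that a small error correlates weakly with the noise. Using such a bound to limit least squares follows the approach of Chatterjee (2014).

**Lemma 5.** *For every $\mu$, we have $\|\gamma\|_1-\|\mu\|_1\le C\|f_\mu-f^*\|$.*

*Proof.* Choose an even $\phi\in C_c^\infty(-1,1)$ with $0\le\phi(t)\le\sqrt{1+t^2}$, and with equality on the right for $|t|\le b_0$. Every even function in $C_c^\infty(-1,1)$ is the Radon transform of a smooth radial function supported in the unit ball. This is the radial case of the range and support theorems (Helgason, 1999, Chapter I). Let $u$ be the radial function with Radon transform $\phi''$. Integrating by parts twice gives

$$\eta(w):=\int u(x')\,(w'\cdot x'+b)_+\,dx'=|w'|\,\phi(b/|w'|),$$

with $\eta=0$ when $w'=0$. Thus $0\le\eta\le1$ on $S$ and $\eta=1$ on $W$. Since $\gamma\ge0$ is supported on $W$,

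$$\|\gamma\|_1-\|\mu\|_1\le\int\eta\,d(\gamma-\mu)=\int u\,(f^*-f_\mu)\,dx'\le C\|f_\mu-f^*\|.\qquad∎$$

**Lemma 6.** *For all $\omega,\epsilon>0$ there is $\kappa>0$ such that, for large $N$ and with probability at least $1-\epsilon$, every $g\in\mathcal F(\kappa h^s)$ has $\langle\xi,g\rangle_N\le\omega h^{2s}$.*

*Proof.* Siegel & Xu (2024) prove that, in $L^2$ of the ball, the entropy numbers of $\{f_\nu:\|\nu\|_1\le1\}$ are $O(n^{-s/d})$. Equivalently, its metric entropy at radius $r$ is $O(r^{-d/s})$.

Let $\mathcal G\ni0$ be a maximal $t_N$-separated subset of $\mathcal F(\kappa h^s)$ in the norm $\|\cdot\|$. For inputs satisfying (20), we have $\|g-g'\|_N\le4\|g-g'\|$ on $\mathcal G$. Dudley's inequality and (3) give

$$\mathbb E_\xi\max_{g\in\mathcal G}\langle\xi,g\rangle_N\le\frac C{\sqrt N}\int_0^{\kappa h^s}r^{-\frac d{2s}}\,dr=C\kappa^{\frac3{2s}}h^{2s}.$$

For the difference between $g$ and its nearest point in $\mathcal G$, use (18) with $L=t_N^{-1/s}$. It contributes at most $CN^{-1/2}t_N^{3/(2s)}\log N=o(h^{2s})$. Markov's inequality with a small $\kappa$ completes the proof. ∎

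**Proof of Theorem 2.** By Lemma 4 we may assume $\lambda\ge\lambda_N$. Take $\theta$ from Proposition 3, and suppose that $\|e\|\le\theta h^s/3$. By Lemma 3, $\|e\|_N\le\theta h^s$, so a $\theta$-system of holes satisfying (9) exists.

We have $\lambda-G\ge0$ everywhere and $\lambda-G\ge\theta h^{2s}$ on the holes. By (8), the holes carry $\gamma$-mass at least $c\theta^{d+1}$. With $c_1=c\theta^{d+2}$ we obtain

$$c_1h^{2s}\le\int(\lambda-G)\,d\gamma\le2\lambda\|\gamma\|_1.\tag{22}$$

Put $\omega=c_1/(4\|\gamma\|_1)$, so that $\lambda\ge2\omega h^{2s}$. Take $\kappa$ from Lemma 6, and suppose also that $\|e\|\le\kappa\|\gamma\|_1h^s$. Then $e/(\|\hat\mu\|_1+\|\gamma\|_1)\in\mathcal F(\kappa h^s)$. Combining (7), (22) and Lemma 6 gives

$$c_1h^{2s}+\lambda\big(\|\hat\mu\|_1-\|\gamma\|_1\big)\le\langle\xi,e\rangle_N\le\omega h^{2s}\big(\|\hat\mu\|_1+\|\gamma\|_1\big).$$

Rearranging and applying Lemma 5,

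$$\tfrac12c_1h^{2s}\le(\lambda-\omega h^{2s})\big(\|\gamma\|_1-\|\hat\mu\|_1\big)\le C\lambda\|e\|.$$

It remains to bound $\lambda$. Since $f^*\ne0$ and $\|e\|\le h^s$, we have $\hat\mu\ne0$, so $\lambda=\max_S|G|$. Using (18) with $L=1$,

$$\lambda\le CN^{-1/2}\log N+2\|e\|_N\le3h^s.$$

Therefore $\|e\|\ge cc_1h^s$. In all cases, $\|e\|\ge\min(\theta/3,\ \kappa\|\gamma\|_1,\ cc_1)\,h^s$. The events used hold together with probability at least $1-3\epsilon$ for large $N$, and $\epsilon$ is arbitrary. ∎

## Appendix F. Spectral cut-off

Smoothing an estimator to gain a faster rate is familiar for monotone densities (van der Vaart & van der Laan, 2003). Here it works because $|G|\le\lambda$ forces the network to nearly satisfy the normal equations at low frequencies.

**Proof of Theorem 3.** *Part 1.* Insert (18) with $L=1/h$ into (21), and use (20). This gives

$$\|e\|_N^2+\lambda\|\hat\mu\|_1\le\lambda\|\gamma\|_1+C\log N\,\Big(h^s\|e\|_N+h^{2s}\big(\|\hat\mu\|_1+\|\gamma\|_1\big)\Big).$$

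For $\lambda=h^{2s}\log^2N$ it follows that $\|e\|_N^2+\lambda\|\hat\mu\|_1\le C\lambda$. Hence $\|\hat\mu\|_1\le C$, and (20) gives $\|e\|\le Ch^s\log N$.

*Part 2.* Let $g\in V_L$ with $\|g\|=1$. By (4), $g$ is represented by a measure of total variation at most $CL^s$. So

$$|\langle\xi-e,g\rangle_N|\le C\lambda L^s=C\sqrt{L^d/N}\,(Lh)^{3/2}\log^2N=o\big(\sqrt{D_L/N}\big).$$

By Part 1, both functions $e\pm h^sg$ belong to $C\mathcal F(h^s\log N)$. Polarization and (19) give $\langle e,g\rangle_N-\langle e,g\rangle=o_P(N^{-1/2})$, uniformly in $g$. Let $Y_a$ be an orthonormal basis of $V_L$ and put $Z=\sum_a\langle\xi,Y_a\rangle_NY_a$. We have shown that

$$\|\Pi_Le-Z\|=o_P\big(\sqrt{D_L/N}\big).$$

Finally, $\|Z\|^2=N^{-2}\sum_{i,j}\xi_i\xi_j\sum_aY_a(x_i)Y_a(x_j)$. Since $\sum_aY_a^2\equiv D_L$, the diagonal terms sum to $D_L\|\xi\|_N^2/N$. The remaining sum has mean zero and variance at most $2\sigma^4D_L/N^2$. As $D_L\to\infty$, we get $\|\Pi_Le\|^2=\sigma^2D_LN^{-1}(1+o_P(1))$. Adding the orthogonal component $f^*-\Pi_Lf^*$ proves (11). ∎
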